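\documentclass{article}
\usepackage[letterpaper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\capa}{cap}

\title{Universal bounds for the limit set of eigenvalues\\ of banded Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
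By a theorem of Schmidt and Spitzer, the eigenvalues of the banded Toeplitz matrices $T_n(b)$ accumulate on $\Lambda(b)=\bigcap_{\rho>0}\spec T(b_\rho)$, where $b_\rho(t)=b(\rho t)$. We prove quantitative forms of this theorem whose constants depend neither on the Laurent polynomial $b$ nor on its degree. First, the limiting spectral radius of $T_n(b)$ is comparable to $\inf_\rho\norm{b_\rho}_\infty$. Next, suppose that $T(b)$ has bandwidth $p$ and is not triangular, and let $g$ be the Green function of the unbounded component of the complement of $\Lambda(b)$, extended by zero. Then every eigenvalue of $T_n(b)$ satisfies $g(\lambda)\le C(p\log(2p)/n)^{1/5}$, and the intersection of $\spec T(b_\rho)$ over $O(\eta^{-3})$ explicit values of $\rho$ lies in $\{g<\eta\}$. These two estimates concern the outer boundary of $\Lambda(b)$ and say nothing inside its loops. The proofs rest on a distortion theorem for the intersection formula, which holds with the same constants in any number of variables. Examples show that the first result fails for rational symbols, and that $p\log(2p)$ is optimal up to the logarithm.
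\end{abstract}

\section{Introduction}

We consider the eigenvalues of the banded Toeplitz matrices
\[
T_n(b):=(b_{j-k})_{j,k=0}^{n-1},\qquad b(t)=\sum_{k=-p}^{p}b_kt^k .
\]
The Laurent polynomial $b$ is the \emph{symbol}, and we call $p$ the \emph{bandwidth}. The infinite matrix $T(b)$ acts on $l^2(\mathbb N)$. Its spectrum consists of the image $b(\T)$ of the unit circle and the points around which this curve has non-zero winding number.

Put $b_\rho(t):=b(\rho t)$. The matrices $T_n(b_\rho)$ and $T_n(b)$ are diagonally similar, although $\spec T(b_\rho)$ varies with $\rho$. Schmidt and Spitzer \cite{SS} proved that $\spec T_n(b)$ converges to the \emph{limit set}
\begin{equation}\label{eq:SS}
\Lambda(b)=\bigcap_{\rho\in(0,\infty)}\spec T(b_\rho),
\end{equation}
and Ullman \cite{Ull} proved that this set is connected. Bucht and Christiansen \cite{BC} turned \eqref{eq:SS} into an algorithm by intersecting finitely many polygons that enclose the sets $\spec T(b_\rho)$. Their method is particularly attractive when the degree of $b$ is in the hundreds or thousands.

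Formula \eqref{eq:SS} is qualitative. Each point outside $\Lambda(b)$ is removed by some $\rho$, but we are not told by what margin, or how quickly this $\rho$ changes with the point. As far as the formula goes, $\Lambda(b)$ could be tiny while every $\spec T(b_\rho)$ is huge. The number of $\rho$'s needed to see its outline could then be arbitrarily large, and so could the size $n$ needed to bring the eigenvalues near it. For one symbol, compactness gives some bound for all these quantities. It gives no control as the symbol and its degree vary.

In this article we show that there are bounds valid for all symbols at once. Throughout, $C$ and $c$ denote positive \emph{absolute} constants, which may change from line to line. Our first result, Theorem~\ref{thm:size}, is
\begin{equation}\label{eq:I1}
\max_{\lambda\in\Lambda(b)}\abs\lambda\;\le\;\inf_{\rho>0}\norm{b_\rho}_\infty\;\le\;C\max_{\lambda\in\Lambda(b)}\abs\lambda .
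\end{equation}
The left inequality is immediate. The right one says that, however non-normal the matrices are, scaling reduces their norms to a fixed multiple of the limiting spectral radius.

To pass from the size of $\Lambda(b)$ to its shape, suppose that $T(b)$ is not triangular. Let $g$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus\Lambda(b)$, and put $g=0$ elsewhere. By Theorem~\ref{thm:sep}, for every $\lambda$ there is a $\rho$ with
\begin{equation}\label{eq:I2}
\dist\bigl(\lambda,\spec T(b_\rho)\bigr)\ge c\,\min\{1,g(\lambda)\}^4\,\dist\bigl(\lambda,\Lambda(b)\bigr).
\end{equation}
Theorem~\ref{thm:grid} shows that $O(\eta^{-3})$ values of $\rho$ in geometric progression suffice to remove all points with $g(\lambda)\ge\eta$. The number of polygons needed to resolve the outer boundary of $\Lambda(b)$ is therefore independent of the symbol. Finally, Theorem~\ref{thm:eig} states that for every $n$,
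\begin{equation}\label{eq:I3}
\max_{\lambda\in\spec T_n(b)}g(\lambda)\le C\Bigl(\frac{p\log 2p}{n}\Bigr)^{1/5}.
\end{equation}
No assumption is made on the roots of $b-\lambda$ or on the geometry of $\Lambda(b)$. Note that \eqref{eq:I3} is one-sided: it confines the eigenvalues, but does not assert that they have already reached every part of $\Lambda(b)$.

The idea of the proofs is to let the scaling depend on $\lambda$. We parametrize the exterior of $\Lambda(b)$ by the unit disc and choose an admissible $\log\rho$ that is a harmonic function of the parameter. A harmonic function is the real part of a holomorphic function, and also of an antiholomorphic one. The first representation shows that if $\norm{b_\rho}_\infty$ is large at the centre of the disc, then it is exponentially larger nearby. The second shows that it can only be polynomially larger. Hence it is bounded.

\subsection{Previous work on estimating $\Lambda(b)$}

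The classical theory, including Hirschman's limiting eigenvalue distribution \cite{Hir}, is presented in \cite[Chapter~11]{BG}. Algorithms for $\Lambda(b)$ based on root finding are given in \cite{BW,BGGK}. The closest work to ours is \cite{BC}, which treats convergence of the geometric algorithm for a fixed symbol and discusses its speed heuristically. For a fixed symbol and under non-degeneracy assumptions, eigenvalue asymptotics far more precise than \eqref{eq:I3} are available; see Bogoya and Grudsky \cite{BoG} and de Bruijn and Hiltunen \cite{dBH}. Their constants depend on the symbol. We know of no earlier version of \eqref{eq:I1}--\eqref{eq:I3} that is uniform over all symbols.

The right-hand side of \eqref{eq:SS} makes sense in several variables. It is then the set of $\lambda$ for which the complement of the amoeba of $b-\lambda$ has no component of order zero, in the terminology of Forsberg, Passare and Tsikh \cite{FPT}. Rullg{\aa}rd \cite{Rul} studied such sets by means of plurisubharmonic functions of the coefficients. Theobald and de Wolff \cite{TdW} bounded them when the exponents of $b$ are the vertices of a simplex and one interior point. Wang, Song and Wang \cite{WSW} proposed them as the bulk spectra of non-Hermitian lattices. We prove \eqref{eq:I1} and \eqref{eq:I2} for these sets too, but make no claim about convergence of spectra in several variables.

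\subsection{Outline}

In Section~\ref{sec:theory} we construct the harmonic scaling and prove \eqref{eq:I1} and \eqref{eq:I2}. Section~\ref{sec:speed} contains the applications to the geometric algorithm and to finite matrices. In Section~\ref{sec:examples} we give three examples that limit possible improvements, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{A conformal approach}\label{sec:theory}

In this section $b$ is a Laurent polynomial in $d\ge1$ variables, and no constant depends on $d$. For $x\in\R^d$ we write $\rho=e^x$, coordinatewise, and $b_\rho(t)=b(\rho_1t_1,\dots,\rho_dt_d)$. Put
\[
B(\zeta):=b(e^\zeta),\qquad M(x):=\log^+\norm{b_\rho}_\infty=\sup_{y\in\R^d}\log^+\abs{B(x+iy)} .
\]
The function $M$ is convex by the three lines theorem. Define
\[
S(x):=\{\lambda\in\mathbb C:\lambda-b_\rho\text{ has no continuous logarithm on }\T^d\},\qquad
\Lambda(b):=\bigcap_{x\in\R^d}S(x).
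\]
The compact set $S(x)$ contains $b_\rho(\T^d)$ and lies in the disc $\abs\lambda\le\norm{b_\rho}_\infty$. For $d=1$ it equals $\spec T(b_\rho)$.

The scalings that remove $\lambda$ form the set $E(\lambda):=\{x:\lambda\notin S(x)\}$, and we put $E(\infty):=\R^d$. The condition $x\in E(\lambda)$ is open in $(\lambda,x)$. Moreover, \emph{$E(\lambda)$ is convex}. For $d=1$ this follows from the argument principle. In general, the set of $x$ for which $\lambda-b_\rho$ has no zero on $\T^d$ has convex components, and different components have different vectors of winding numbers \cite{FPT}.

A \emph{continuum} will mean a compact connected set with more than one point. For a continuum $K$, let $g_K$ be the Green function of the unbounded component of its complement, extended by zero. Recall that the logarithmic capacity satisfies $\capa K\le\diam K\le4\capa K$.

We call the pair $(b,K)$ \emph{normalized} if $K$ is a closed Jordan domain with analytic boundary, $\Lambda(b)$ lies in its interior, and the unit disc $\D$ is mapped conformally onto the exterior of $K$ by a function
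\[
\psi(\mu)=1/\mu+O(\mu),\qquad \mu\to0 .
\]
Then $g_K(\psi(\mu))=\log(1/\abs\mu)$. If $K\supset\Lambda(b)$ is any continuum and $\epsilon>0$, the pair $(b,\{g_K\le\epsilon\})$ becomes normalized after an affine change of the $\lambda$-plane. We use the following classical estimates for univalent functions \cite[Chapters~2 and~4]{Dur}:
\begin{gather}
\abs{\mu\psi(\mu)}\le2,\qquad \abs{\psi(\mu)-1/\mu}\le3\abs\mu,\label{eq:psi}\\
\abs{\psi(\mu)-\psi(\mu')}\ge(1-R^2)\,\abs{1/\mu-1/\mu'},\qquad 0<\abs\mu,\abs{\mu'}\le R<1.\label{eq:Gol}
\end{gather}
The second inequality in \eqref{eq:psi} follows from the first by Schwarz's lemma, and \eqref{eq:Gol} is Goluzin's distortion theorem.

Fix a normalized pair. We first show that admissible scalings obey a maximum principle. The proof is a form of Hartogs' classical argument on radii of convergence.

\begin{lemma}\label{lem:max}
Let $U$ be $\D$ or an annulus $r<\abs\mu<1$ with $r>0$. Let $h:\overline U\to\R^d$ be continuous, and harmonic in $U$. If $h(\mu)\in E(\psi(\mu))$ for all $\mu\in\partial U$, then the same holds for all $\mu\in U$.
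\end{lemma}

\begin{proof}
For $\lambda\notin\Lambda(b)$, $x\in E(\lambda)$ and $k\in\mathbb Z^d$, let
\[
\beta_k(\lambda):=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}\frac{e^{-k\cdot(x+iy)}}{\lambda-B(x+iy)}\,dy .
\]
By Cauchy's theorem and the convexity of $E(\lambda)$, this does not depend on $x$. Since one $x$ serves for all nearby $\lambda$, the function $\beta_k$ is holomorphic off $\Lambda(b)$, including at infinity.

By compactness there is a $\delta>0$ such that $h(\mu)+u\in E(\psi(\mu))$ for $\mu\in\partial U$ and $\abs u\le\delta$, and the corresponding denominators are bounded away from zero. Taking $u=\delta k/\abs k$ for $k\neq0$, we find a number $Q$ with
\[
\abs{\beta_k(\psi(\mu))}\,e^{k\cdot h(\mu)}\le Qe^{-\delta\abs k},\qquad \mu\in\partial U,\ k\in\mathbb Z^d .
\]
The logarithm of the left-hand side is subharmonic or identically $-\infty$, so the bound persists in $U$.

Now let $\mu\in U\setminus\{0\}$ and $\lambda=\psi(\mu)$, and pick any $x\in E(\lambda)$. The series $\sum_k\beta_k(\lambda)e^{k\cdot\zeta}$ converges absolutely for $\operatorname{Re}\zeta=x$ and for $\operatorname{Re}\zeta=h(\mu)$, hence for $\operatorname{Re}\zeta$ on the segment between these points. Its product with $\lambda-B(\zeta)$ equals $1$ coefficient by coefficient. Thus $\lambda-B$ has no zero over the segment, and $h(\mu)\in E(\lambda)$ by homotopy.
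\end{proof}

Since the sets $E(\lambda)$ are convex, a partition of unity gives a continuous choice of $h(\mu)\in E(\psi(\mu))$ on $\partial\D$. Its harmonic extension satisfies
\begin{equation}\label{eq:h}
h(\mu)\in E(\psi(\mu)),\qquad\mu\in\overline\D .
\end{equation}
We fix this $h$. Replacing $b$ by $b_\rho$ with $\rho=e^{h(0)}$, we may and do assume that $h(0)=0$. Let $F:\D\to\mathbb C^d$ be holomorphic with $\operatorname{Re}F=h$ and $F(0)=0$, and put
\[
M_*(r):=\max_{\abs\mu\le r}M(h(\mu)).
\]
Our goal is an absolute bound for $M_*$. A holomorphic function that avoids another holomorphic function can grow arbitrarily fast. The next lemma shows that avoiding an antiholomorphic univalent function is much more restrictive. The averaging in its proof is modelled on Cartan's identity in value distribution theory.

\begin{lemma}\label{lem:anti}
Let $G$ be holomorphic in $\D$, with $G(w)\ne\psi(\bar w)$ for $0<\abs w<1$. Let $\chi(r)$ be the mean of $\log^+\abs G$ over $\abs w=r$. Then
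\[
\chi(r)\le\chi(r^{3/2})+2\log\frac{17}{r(1-r)},\qquad 0<r<1.
\]
\end{lemma}

\begin{proof}
The winding number of $G(w)-\psi(\bar w)$ along $\abs w=s$ does not depend on $s\in(0,1)$. It equals $1$, because the function is $-1/\bar w+O(1)$ near the origin. For $\tau$ in the interval $J:=(r^{-3/2},r^{-2})$, put
\[
H_\tau(w):=G(w)-\psi\bigl(1/(\tau w)\bigr).
\]
This function is holomorphic for $1/\tau<\abs w<1$, and it agrees with $G(w)-\psi(\bar w)$ on the circle $\abs w=\tau^{-1/2}$. By the argument principle, its winding number is at most $1$ along every smaller circle in this annulus that avoids its zeros. Let $I_\tau(s)$ be the mean of $\log\abs{H_\tau}$ over $\abs w=s$. Since $1/\tau<r^{3/2}<r<\tau^{-1/2}$, Jensen's formula gives
\[
I_\tau(r)\le I_\tau(r^{3/2})+\tfrac12\log(1/r).
\]
On $\abs w=r^{3/2}$ we have $\abs{H_\tau}\le\abs G+2r^{-1/2}$ by \eqref{eq:psi}. Therefore
\begin{equation}\label{eq:upper}
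I_\tau(r)\le\chi(r^{3/2})+\log(3/r).
\end{equation}

For a lower bound, fix $w$ with $\abs w=r$ and put $\gamma(\tau):=\psi(1/(\tau w))$. By \eqref{eq:psi} and \eqref{eq:Gol}, with $R^2=r$,
\[
\abs{\gamma(\tau)}\le2/r,\qquad\abs{\gamma(\tau)-\gamma(\tau')}\ge r(1-r)\abs{\tau-\tau'},\qquad\tau,\tau'\in\overline J .
\]
If $\tau_0\in\overline J$ minimizes $\abs{G(w)-\gamma(\tau)}$, it follows that $\abs{H_\tau(w)}\ge\frac12r(1-r)\abs{\tau-\tau_0}$. The mean of $\log\abs{\tau-\tau_0}$ over $J$ is at least $\log(\abs J/(2e))$, and $r\abs J\ge(1-r)/2$. So the mean of $\log\abs{H_\tau(w)}$ over $J$ is at least $\log((1-r)^2/(8e))$. We use this when $\abs{G(w)}\le4/r$, and we use $\abs{H_\tau(w)}\ge\abs{G(w)}/2$ otherwise. In both cases,
\[
\frac1{\abs J}\int_J\log\abs{H_\tau(w)}\,d\tau\ge\log^+\abs{G(w)}-\log\frac{32e}{r(1-r)^2}.
\]
Average over $w$, compare with \eqref{eq:upper}, and note that $96e<17^2$.
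\end{proof}

We can now prove the distortion estimate on which the rest of the article depends.

\begin{prop}\label{prop:growth}
We have $M_*(r)\le C(1-r)^{-2}$ for $0\le r<1$.
\end{prop}

\begin{proof}
\emph{Step 1: the antiholomorphic representation.} For $y\in\R^d$, the function
\[
G_y(w):=B\bigl(\overline{F(\bar w)}+iy\bigr)
\]
is holomorphic in $\D$. The argument of $B$ has real part $h(\bar w)$, so $G_y(w)\ne\psi(\bar w)$ by \eqref{eq:h}. Also $\sup_y\log^+\abs{G_y(w)}=M(h(\bar w))$. Let $\chi_y$ be the mean in Lemma~\ref{lem:anti} for $G_y$. Since $\log^+\abs{G_y}$ is subharmonic and non-negative,
\begin{equation}\label{eq:poisson}
\chi_y(r)\le M_*(r)\le\frac{R+r}{R-r}\,\sup_{y'}\chi_{y'}(R),\qquad r<R<1.
\end{equation}
Five applications of the lemma lead from the radius $1/2$ to a radius below $1/48$. Hence
\begin{equation}\label{eq:step1}
M_*(1/4)\le3M_*(1/48)+C.
\end{equation}

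\emph{Step 2: convexity.} Let $\abs\mu\le1/48$. The Poisson kernel $P_\mu$ of the disc of radius $1/4$, normalized to have mean $1$, is at least $11/13>5/6$. Since $h$ has mean zero on the boundary circle, $h(\mu)$ is the mean of $(P_\mu-5/6)h$. Thus
\begin{equation}\label{eq:sixth}
h(\mu)\in\tfrac16\conv\{h(\xi):\abs\xi=1/4\},\qquad\abs\mu\le1/48 .
\end{equation}
Convexity of $M$ gives $M_*(1/48)\le\frac56M(0)+\frac16M_*(1/4)$. Inserting this in \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
M_*(1/4)\le5M(0)+C.
\end{equation}

\emph{Step 3: the holomorphic representation.} By \eqref{eq:h}, the holomorphic function
\[
\Phi_y(\mu):=\mu\bigl(\psi(\mu)-B(F(\mu)+iy)\bigr)=1-B(iy)\mu+O(\mu^2)
\]
has no zero in $\D$. For $\abs\mu\le1/4$ we have $\log\abs{\Phi_y}\le M_*(1/4)+\log3$. Carath\'eodory's inequality for the first Taylor coefficient of $\log\Phi_y$ yields
\[
\abs{B(iy)}\le8\bigl(M_*(1/4)+\log3\bigr).
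\]
Taking the supremum over $y$ and using \eqref{eq:step2}, we get $e^{M(0)}\le40M(0)+C$. Hence $M(0)\le C$, and then $M_*(1/4)\le C$.

\emph{Step 4: larger radii.} Let $R=(1+r)/2$. Starting at $R$, apply Lemma~\ref{lem:anti} until the radius drops below $1/4$. This takes at most $C\log\frac2{1-r}$ steps, and each step adds at most $C\log\frac2{1-r}$. So $\chi_y(R)\le M_*(1/4)+C\log^2\frac2{1-r}$. Now \eqref{eq:poisson} gives
\[
M_*(r)\le\frac C{1-r}\log^2\frac2{1-r}\le\frac C{(1-r)^2}.\qedhere
\]
\end{proof}

The case $r=0$ already determines the size of the limit set.

\begin{theorem}\label{thm:size}
There is an absolute constant $C$ such that, for every Laurent polynomial $b$ in any number of variables, $\Lambda(b)$ is non-empty and
\[
\max_{\lambda\in\Lambda(b)}\abs\lambda\le\inf_\rho\norm{b_\rho}_\infty\le C\max_{\lambda\in\Lambda(b)}\abs\lambda .
\]
\end{theorem}

\begin{proof}
Suppose that $R>0$ and $\Lambda(b)\subset\{\abs\lambda<R\}$. Then $(b/R,\overline\D)$ is normalized, with $\psi(\mu)=1/\mu$. Proposition~\ref{prop:growth} gives a $\rho$ with $\norm{b_\rho}_\infty\le CR$. If $\Lambda(b)$ were empty, we could apply this to $b-b_0+1$ with arbitrarily small $R$, although every scaling of that symbol has mean $1$. So $\Lambda(b)\neq\emptyset$, and the right inequality follows. The left one holds because $\Lambda(b)\subset S(x)$ for all $x$.
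\end{proof}

\begin{remark}\label{rem:size}
Let $d=1$ and $\lambda_0\in\Lambda(b)$, and apply the theorem to $b-\lambda_0$. We see that every eigenvalue of every $T_n(b)$ satisfies $\abs{\lambda-\lambda_0}\le C\diam\Lambda(b)$. Since $\norm{b_\rho-b_0}_\infty\le2\norm{b_\rho-\lambda_0}_\infty$, the number
\[
\nu:=\inf_\rho\norm{b_\rho-b_0}_\infty
\]
satisfies $\frac12\diam\Lambda(b)\le\nu\le C\diam\Lambda(b)$. Cauchy's estimates then give
\[
\diam\Lambda(b)\ge c\,\bigl(\abs{b_{-j}}^k\abs{b_k}^j\bigr)^{1/(j+k)},\qquad j,k\ge1 .
\]
Thus one diagonal on each side of the main diagonal forces the limit set to have a definite size, whatever the other diagonals are.
\end{remark}

Next we show that there is room around the scaling $h(\mu)$. We measure it by the convex sets
\[
V_L:=\{x\in\R^d:M(x)\le M(0)+L\},\qquad L\ge1,
\]
all of which contain the origin.

\begin{lemma}\label{lem:room}
There is an absolute constant $c_1\in(0,1/2)$ such that
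\[
h(\mu)+\frac{c_1(1-\abs\mu)}L\,V_L\subset E(\psi(\mu)),\qquad\mu\in\D,\ L\ge1 .
\]
\end{lemma}

\begin{proof}
Let $v\in V_L$, so that $M(v/L)\le M(0)+1$. For $\abs\mu\le1/48$ we have $M(2h(\mu))\le M_*(1/4)$ by \eqref{eq:sixth}. Convexity and Proposition~\ref{prop:growth} give $M(h(\mu)+v/(2L))\le C$. By \eqref{eq:psi}, there is an absolute $r_1\in(0,1/48]$ such that $\abs{\psi(\mu)}>e^C$ for $\abs\mu\le r_1$. For these $\mu$,
\[
h(\mu)+v/(2L)\in E(\psi(\mu)).
\]
Lemma~\ref{lem:max}, applied in the annulus $r_1<\abs\mu<1$, now shows that
\[
h(\mu)+\frac{\log(1/\abs\mu)}{\log(1/r_1)}\,\frac v{2L}\in E(\psi(\mu))
\]
there. Since $E(\psi(\mu))$ is convex and contains $h(\mu)$, we can take $c_1=1/(2\log(1/r_1))$.
\end{proof}

Because of this room, one scaling removes a whole disc of points.

\begin{prop}\label{prop:sep}
Let $\lambda=\psi(\mu_0)$ with $0<\abs{\mu_0}<1$, put $\eta_0=1-\abs{\mu_0}$, and let $L\ge1$. Then
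\[
\dist(\lambda,S(x))\ge c\,\eta_0^4\dist(\lambda,K)\qquad\text{for all }x\in h(\mu_0)+\frac{c_1\eta_0}{4L}V_L .
\]
\end{prop}

\begin{proof}
Put $R=1-\eta_0/4$ and $L'=\max\{1,M_*(R)\}\le C\eta_0^{-2}$. Then $h$ maps the circle of radius $R$ into $V_{L'}$. Let $\abs{\mu-\mu_0}\le\eta_0/2$. The Poisson kernels $P_\mu$ and $P_{\mu_0}$ of the disc of radius $R$ differ by at most $\delta:=32\abs{\mu-\mu_0}/\eta_0^2$. Since $h$ has mean zero, $h(\mu_0)-h(\mu)$ is the mean of $(P_{\mu_0}-P_\mu+\delta)h$, and so it lies in $\delta V_{L'}$.

Choose an absolute $c_2\le1/2$ such that $\abs{\mu-\mu_0}\le c_2\eta_0^5$ implies $\delta\le c_1\eta_0/(4L')$. For such $\mu$, the point $x$ is the midpoint of a point of $h(\mu)+\frac{c_1\eta_0}{2L'}V_{L'}$ and a point of $h(\mu)+\frac{c_1\eta_0}{2L}V_L$. Both belong to $E(\psi(\mu))$ by Lemma~\ref{lem:room}, because $1-\abs\mu\ge\eta_0/2$. Hence
\[
\psi(\mu)\notin S(x)\qquad\text{whenever }\abs{\mu-\mu_0}\le c_2\eta_0^5 .
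\]

Finally, let $\abs{\lambda'-\lambda}\le\theta\dist(\lambda,K)$ with $\theta=c_2\eta_0^4/4$, and put $\mu=\psi^{-1}(\lambda')$. Apply the Schwarz--Pick lemma to $\psi^{-1}$ on the disc of radius $\dist(\lambda,K)$ about $\lambda$. It gives
\[
\abs{\mu-\mu_0}\le\theta\abs{1-\bar\mu_0\mu}\le\theta\bigl(2\eta_0+\abs{\mu-\mu_0}\bigr).
\]
So $\abs{\mu-\mu_0}\le4\theta\eta_0=c_2\eta_0^5$, and $\lambda'\notin S(x)$.
\end{proof}

Removing the normalization, we arrive at a quantitative form of the intersection formula.

\begin{theorem}\label{thm:sep}
There is an absolute constant $c>0$ with the following property. Let $b$ be a Laurent polynomial in $d\ge1$ variables and let $K\supset\Lambda(b)$ be a continuum. For every $\lambda\in\mathbb C$ there is an $x\in\R^d$ such that
\[
\dist(\lambda,S(x))\ge c\,\min\{1,g_K(\lambda)\}^4\dist(\lambda,K).
\]
\end{theorem}

\begin{proof}
We may assume that $g_K(\lambda)>0$. Put $K_\epsilon=\{g_K\le\epsilon\}$. As $\epsilon\to0$, we have $g_{K_\epsilon}(\lambda)\to g_K(\lambda)$ and $\dist(\lambda,K_\epsilon)\to\dist(\lambda,K)$. The statement is invariant under affine maps of the $\lambda$-plane, so at the cost of halving $c$ it suffices to treat normalized pairs. For these, take $x=h(\mu_0)$ in Proposition~\ref{prop:sep} and use $\eta_0=1-e^{-g_K(\lambda)}\ge\frac12\min\{1,g_K(\lambda)\}$.
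\end{proof}

\section{Number of scalings and convergence speed}\label{sec:speed}

In this section $d=1$, the bandwidth is $p$, and $T(b)$ is not triangular. Then $\nu>0$, and $\Lambda(b)$ is a continuum by Remark~\ref{rem:size} and Ullman's theorem. We write $g=g_{\Lambda(b)}$. Errors will be measured by $g$, and the following standard estimates translate them into distances.

\begin{lemma}\label{lem:green}
Let $\ell=\diam\Lambda(b)$.
\begin{enumerate}
\item[(a)] If $g(\lambda)\le1$, then $\dist(\lambda,\conv\Lambda(b))\le C\ell\,g(\lambda)$.
\item[(b)] Let $0<\epsilon\le1$. If $\lambda$ can be joined to infinity by a path that keeps distance at least $\epsilon\ell$ from $\Lambda(b)$, then $g(\lambda)\ge e^{-C/\epsilon^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $\lambda\notin\conv\Lambda(b)$, and let $\lambda_0$ be the nearest point of the convex hull. Then $\Lambda(b)$ lies in the half-disc $H$ with centre $\lambda_0$ and radius $\ell$ that points away from $\lambda$. On the ray from $\lambda_0$ through $\lambda$, the function $g_H$ is positive beyond $\lambda_0$, vanishes to first order at $\lambda_0$, and grows logarithmically. By scaling, $g(\lambda)\ge g_H(\lambda)\ge c\log(1+\abs{\lambda-\lambda_0}/\ell)$, which gives the claim.

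(b) We have $g\ge\log2$ outside a disc of radius $2\ell$ centred on $\Lambda(b)$. Inside this disc, the path meets at most $C/\epsilon^2$ squares of a grid of side $\epsilon\ell/10$. Apply Harnack's inequality along a chain of these squares.
\end{proof}

Both theorems below are invariant under affine changes of $b$ and under $b\mapsto b_\rho$. Given $0<\eta\le1$, we may therefore assume in their proofs that $(b,K)$ is normalized for $K=\{g\le\eta/2\}$, and that $h(0)=0$. Since $g_K=g-\eta/2$ outside $K$,
\begin{equation}\label{eq:eta}
g(\lambda)\ge\eta\quad\Longrightarrow\quad\lambda=\psi(\mu_0)\ \text{ with }\ \eta_0=1-\abs{\mu_0}\ge\eta/4 .
\end{equation}

\subsection{Number of scalings}

Let $(X)_\delta$ denote the set of points within distance $\delta$ of $X$. In general $\bigcap_j(X_j)_\delta$ can be much larger than $(\bigcap_jX_j)_\delta$, so small errors in the individual spectra could spoil their intersection. The next theorem controls both this effect and the effect of sampling $\rho$.

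\begin{theorem}\label{thm:grid}
There is an absolute constant $A$ with the following property. Let $T(b)$ be banded and not triangular, let $0<\eta\le1$, and put $L=A\eta^{-2}$ and $\delta=\eta^6\nu/A$. Define
\[
[\rho_l,\rho_h]:=\{\rho:\norm{b_\rho-b_0}_\infty\le e^L\nu\},\qquad\rho_j:=\rho_l(\rho_h/\rho_l)^{j/N},
\]
where $N\ge A^2\eta^{-3}$ is an integer. Then
\[
\Lambda(b)\subset\bigcap_{j=0}^N\bigl(\spec T(b_{\rho_j})\bigr)_\delta\subset\{g<\eta\}.
\]
\end{theorem}

\begin{proof}
The function $\widetilde M(x):=\log(\norm{b_\rho-b_0}_\infty/\nu)$ is convex and tends to infinity as $x\to\pm\infty$. So $I:=\{\widetilde M\le L\}=[\log\rho_l,\log\rho_h]$ is indeed a compact interval. Only the second inclusion needs proof.

In our normalization $\capa\Lambda(b)=e^{-\eta/2}$, so $\nu\ge1/4$. By Proposition~\ref{prop:growth}, $\nu$, $\abs{b_0}$ and $M(0)$ are at most $C$. Consequently $\abs{\widetilde M-(M-M(0))}\le C$, and for $A$ large enough,
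\[
V_{L/2}\subset I\subset V_{2L}.
\]

Let $g(\lambda)\ge\eta$ and take $\mu_0$ from \eqref{eq:eta}. Proposition~\ref{prop:growth} gives $M(h(\mu_0))\le C\eta^{-2}\le L/2$ for large $A$, so $h(\mu_0)\in I$. Put $\theta=c_1\eta/(32L)$. The interval $h(\mu_0)+\theta I$ meets $I$, because $0\in I$. Its length is at least $\abs I/N$ if $A\ge32/c_1$. Hence it contains one of the points $\log\rho_j$. Proposition~\ref{prop:sep}, with $2L$ in place of $L$, gives
\[
\dist\bigl(\lambda,\spec T(b_{\rho_j})\bigr)\ge c\,\eta^4\dist(\lambda,K).
\]
The image under $\psi$ of the circle $\abs\mu=1-\eta_0/2$ separates $\lambda$ from $K$. By \eqref{eq:Gol}, its distance from $\lambda$ is at least $\eta_0^2/4$. So the right-hand side above is at least $c\eta^6$, which exceeds $\delta$ when $A$ is large.
\end{proof}

Following \cite{BC}, let $b_\rho^D$ be the polygon obtained by interpolating $v\mapsto b_\rho(e^{iv})$ linearly between $m$ equally spaced points.

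\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:grid}, let $m\ge\pi A^{1/2}\eta^{-3}e^{L/2}p$. Then
\[
\Lambda(b)\subset\bigcap_{j=0}^N\bigl(\spec T(b_{\rho_j}^D)\bigr)_{\delta/2}\subset\{g<\eta\}.
\]
\end{corollary}

\begin{proof}
By Bernstein's inequality, the second derivative of $b_{\rho_j}(e^{iv})$ has modulus at most $p^2e^L\nu$. The interpolation error is therefore at most $\frac18(2\pi/m)^2p^2e^L\nu\le\delta/2$. A straight-line homotopy between the two symbols shows that each of the two spectra lies within $\delta/2$ of the other; compare \cite[Proposition~2.5]{BC}. Thus
\[
\spec T(b_{\rho_j})\subset\bigl(\spec T(b^D_{\rho_j})\bigr)_{\delta/2}\subset\bigl(\spec T(b_{\rho_j})\bigr)_\delta ,
\]
and Theorem~\ref{thm:grid} applies.
\end{proof}

For fixed $\eta$, the number of polygons is the same for all symbols and their total number of vertices is linear in $p$. The factor in front of $p$ is very large, and we do not propose it as a practical choice.

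\subsection{Convergence speed of the eigenvalues}

We need a criterion for the invertibility of a finite section. The argument is the usual one by Wiener--Hopf factorization (see \cite{BG}), with the constants made explicit.

\begin{lemma}\label{lem:WH}
Let $0<\delta\le1\le L$. Suppose that $f$ is holomorphic near the annulus $e^{-\delta}\le\abs t\le e^\delta$ and that $\abs f\le L$ on this annulus. Then $T_n(e^f)$ is invertible for $n\ge CL\delta^{-1}\log(2/\delta)$.
\end{lemma}

\begin{proof}
Write $f=f_++f_-$, where $f_-$ contains the negative powers of $t$. The Cauchy integrals over $\abs t=e^{\pm\delta}$ show that $\abs{f_\pm}\le CL\log(2/\delta)$ for $e^{-\delta/2}\le\abs t\le e^{\delta/2}$. Put $\varphi=e^{f_--f_+}$. The $k$th Fourier coefficients of $\varphi$ and $1/\varphi$ have modulus at most $(2/\delta)^{CL}e^{-\delta\abs k/2}$. For $n$ as stated, the sum of these bounds over $\abs k\ge n$ is at most $1/2$.

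Let $H^2_-$ be the orthogonal complement of the Hardy space $H^2$ in $L^2(\T)$, and let $P_-$ and $P_+$ be the projections onto $H^2_-$ and $H^2$. A vector in the kernel of $T_n(e^f)$ is a polynomial $u$ of degree less than $n$ such that $e^fu=v_-+t^nv_+$, with $v_-\in H^2_-$ and $v_+\in H^2$. Put $X=e^{-f_-}v_-\in H^2_-$ and $Y=e^{-f_+}v_+\in H^2$. Then
\[
e^{f_+}u=X+t^nY/\varphi,\qquad t^{-n}e^{f_-}u=t^{-n}\varphi X+Y .
\]
The left-hand sides lie in $H^2$ and $H^2_-$, respectively. Hence $X=-P_-(t^nY/\varphi)$ and $Y=-P_+(t^{-n}\varphi X)$. Only Fourier coefficients of $\varphi^{\pm1}$ with $\abs k\ge n$ contribute here, so $\norm X_2\le\frac12\norm Y_2\le\frac14\norm X_2$. Thus $X=Y=0$ and $u=0$.
\end{proof}

\begin{theorem}\label{thm:eig}
There is an absolute constant $C$ with the following property. If $T(b)$ has bandwidth $p$ and is not triangular, then for every $n\ge1$ and every $\lambda\in\spec T_n(b)$,
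\[
g(\lambda)\le C\Bigl(\frac{p\log2p}n\Bigr)^{1/5},\qquad
\frac{\dist(\lambda,\conv\Lambda(b))}{\diam\Lambda(b)}\le C\Bigl(\frac{p\log2p}n\Bigr)^{1/5}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\min\{1,g(\lambda)\}$. By Remark~\ref{rem:size}, $\lambda$ is within $C\diam\Lambda(b)$ of $\Lambda(b)$. Since $\capa\Lambda(b)\ge\frac14\diam\Lambda(b)$, this implies $g(\lambda)\le C$. Together with Lemma~\ref{lem:green}(a), it follows that both left-hand sides are at most $C\eta$. We may therefore assume that $\eta>0$, and it suffices to prove $n\le C\eta^{-5}p\log2p$.

Take $\mu_0$ from \eqref{eq:eta}, and put $R=1-\eta/8$ and $\delta=c_1\eta/(8p)$. The maximum principle for $t^pb(t)$ and $t^{-p}b(t)$ gives $\abs{M(x)-M(x')}\le p\abs{x-x'}$. In particular $[-1/p,1/p]\subset V_1$. By Lemma~\ref{lem:room}, the holomorphic function
\[
\Phi(\mu,\zeta):=\mu\bigl(\psi(\mu)-B(F(\mu)+\zeta)\bigr)
\]
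has no zero for $\abs\mu\le R$ and $\abs{\operatorname{Re}\zeta}\le\delta$. It equals $1$ for $\mu=0$, so it has a unique holomorphic logarithm that vanishes for $\mu=0$. By uniqueness, this logarithm is $2\pi i$-periodic in $\zeta$. Proposition~\ref{prop:growth} gives
\[
\operatorname{Re}\log\Phi\le\log3+M_*(R)+p\delta\le C\eta^{-2}.
\]
Since $R-\abs{\mu_0}\ge\eta/8$, the Borel--Carath\'eodory inequality in $\mu$ yields $\abs{\log\Phi(\mu_0,\zeta)}\le C\eta^{-3}$.

Put $z=e^{F(\mu_0)}$ and $t=e^\zeta$. We have shown that
\[
\mu_0\bigl(\lambda-b(zt)\bigr)=e^{f(t)},\qquad\abs{f(t)}\le C\eta^{-3}\quad\text{for }e^{-\delta}\le\abs t\le e^\delta ,
\]
with $f$ holomorphic near this annulus. The matrix $T_n(e^f)$ is diagonally similar to $\mu_0(\lambda I-T_n(b))$, so it is singular. Lemma~\ref{lem:WH} now gives
\[
n\le C\eta^{-3}\,\frac p\eta\,\log\frac{Cp}\eta\le C\eta^{-5}p\log2p .\qedhere
\]
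\end{proof}

By Lemma~\ref{lem:green}(b), for each $\epsilon>0$ there is thus a number $C_\epsilon$, depending only on $\epsilon$, with the following property. If $n\ge C_\epsilon p\log2p$, then every eigenvalue of $T_n(b)$ lies in the set $(\Lambda(b))_{\epsilon\diam\Lambda(b)}$ or is enclosed by it.

\section{Testing the assumptions}\label{sec:examples}

The first example shows that $p\log2p$ cannot be replaced by $o(p)$ in \eqref{eq:I3}.

\begin{example}
Let $b=u+iu^2$ with $u=t^q+t^{-q}$, so that $p=2q$. Since $b(1/t)=b(t)$, all winding numbers of $b(\T)$ vanish, and $\Lambda(b)$ lies in the arc $\Gamma=\{s+is^2:-2\le s\le2\}$. For $n=q$ we have $T_n(b)=2iI$. But $g(2i)\ge g_\Gamma(2i)>0$, and this lower bound does not depend on $q$.
\end{example}

Since \eqref{eq:I1} does not involve the bandwidth, one might expect the eigenvalues to control the scaled norm for non-banded symbols as well. They do not. This is related to the instability of limit sets under truncation of the symbol, found by B\"ottcher and Grudsky \cite{BG2}.

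\begin{example}
For $0<q<1$, let
\[
a(t)=\frac1{1-qt}-\frac1{1+q/t}=\sum_{k\ge1}q^k\bigl(t^k-(-t)^{-k}\bigr).
\]
With the lower shift matrix $Z=T_n(t)$, we have $T_n(a)=(I-qZ)^{-1}-(I+qZ^T)^{-1}$. Hence
\[
(I-qZ)(T_n(a)-\lambda I)(I+qZ^T)=q(1+\lambda)Z+q(1-\lambda)Z^T-\lambda W,
\]
where $W=I-q^2ZZ^T$ is diagonal and positive. This tridiagonal matrix has the same determinant as $q\sqrt{1-\lambda^2}\,(Z+Z^T)-\lambda W$. If the determinant vanishes, then either $\lambda=\pm1$ or $\lambda/\sqrt{1-\lambda^2}$ is real. So $\spec T_n(a)\subset[-1,1]$ for all $n$ and $q$. On the other hand, the scaled series converges only for $q<\rho<1/q$, and there Parseval's identity gives
\[
\norm{a_\rho}_\infty^2\ge\sum_{k\ge1}q^{2k}(\rho^{2k}+\rho^{-2k})\ge\frac{2q^2}{1-q^2}.
\]
This is unbounded as $q\to1$.
\end{example}

Finally, the Green function cannot be dropped from \eqref{eq:I2}. There is no positive lower bound in terms of $\dist(\lambda,\Lambda(b))$ and $\diam\Lambda(b)$ alone.

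\begin{example}\label{ex:hole}
For small $\kappa>0$, put $\epsilon=\kappa^{3/2}$ and
\[
v(t)=\frac{1-t}{1+\kappa-t},\qquad a(t)=t^{-1}e^{i\pi(1-t)/2}\,v(t)\,v\Bigl(-\frac t{1+\epsilon}\Bigr).
\]
Let $b$ be a partial sum of the Laurent series of $a$ at the origin, long enough that $\abs{b-a}\le\kappa$ for $0<\abs t\le1+\kappa/2$. On each of the two discs
\[
t=1-\kappa\sigma,\qquad t=-(1+\epsilon)(1-\kappa\sigma),\qquad\abs\sigma\le1/4,
\]
we have $b(t)=\sigma/(1+\sigma)+O(\kappa)$. Elsewhere in $\abs t\le1+\kappa/2$, both factors $v$ have modulus at least $1/5$, so $\abs b\ge c$.

By Rouch\'e's theorem there is an absolute $r_0>0$ such that, for $\abs\lambda\le r_0$ and small $\kappa$, the equation $b(t)=\lambda$ has exactly two roots in $\abs t\le1+\kappa/2$. One lies in each disc, at $\sigma=\lambda/(1-\lambda)+O(\kappa)$. The ratio of their moduli is $1+\epsilon+O(\kappa^2)>1$. As $b$ has a simple pole at the origin, $\lambda\notin\spec T(b_\rho)$ exactly when $\rho$ lies strictly between these moduli. Therefore
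\[
\dist(0,\Lambda(b))\ge r_0,\qquad\diam\Lambda(b)\le2\norm{b_{1/2}}_\infty\le C .
\]
Yet if $0\notin\spec T(b_\rho)$, then $\rho=1+O(\epsilon)$ and $b(\rho)=O(\kappa^{1/2})$. So $\sup_\rho\dist(0,\spec T(b_\rho))\to0$ as $\kappa\to0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Seen from the outside, the intersection formula of Schmidt and Spitzer is uniform in the symbol. One scaling determines the size of $\Lambda(b)$ up to an absolute factor. For non-triangular matrices and a prescribed relative accuracy, a number of scalings independent of the symbol resolves the outer boundary, and the eigenvalues are confined by it, to that accuracy, once $n$ is of order $p\log2p$.

We have not tried to find the best constant in \eqref{eq:I1}, and we do not expect the exponents in Theorems~\ref{thm:sep}, \ref{thm:grid} and~\ref{thm:eig} to be optimal. We also leave open whether the logarithm in \eqref{eq:I3} is needed, and how large $n$ must be, uniformly in the symbol, before the eigenvalues come close to every point of the outer boundary.

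\begin{thebibliography}{99}

\bibitem{BW} R. M. Beam and R. F. Warming. The asymptotic spectra of banded Toeplitz and quasi-Toeplitz matrices. \emph{SIAM Journal on Scientific Computing} \textbf{14} (1993), 971--1006.

\bibitem{BoG} M. Bogoya and S. M. Grudsky. \emph{Eigenvalues of non-Hermitian banded Toeplitz matrices approaching simple points of the limiting set.}

\bibitem{BGGK} A. B\"ottcher, J. Gasca, S. M. Grudsky, and A. V. Kozak. Eigenvalue clusters of large tetradiagonal Toeplitz matrices. \emph{Integral Equations and Operator Theory} \textbf{93} (2021).

\bibitem{BG2} A. B\"ottcher and S. M. Grudsky. Asymptotic spectra of dense Toeplitz matrices are unstable. \emph{Numerical Algorithms} \textbf{33} (2003), 105--112.

\bibitem{BG} A. B\"ottcher and S. M. Grudsky. \emph{Spectral properties of banded Toeplitz matrices.} SIAM, 2005.

\bibitem{dBH} Y. de Bruijn and E. O. Hiltunen. Non-Bloch band theory for finite banded non-Hermitian Toeplitz matrices. arXiv:2610.13715.

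\bibitem{BC} T. Bucht and J. S. Christiansen. A geometric approach to approximating the limit set of eigenvalues for banded Toeplitz matrices. arXiv:2308.00829.

\bibitem{Dur} P. L. Duren. \emph{Univalent functions.} Springer, 1983.

\bibitem{FPT} M. Forsberg, M. Passare, and A. Tsikh. Laurent determinants and arrangements of hyperplane amoebas. \emph{Advances in Mathematics} \textbf{151} (2000), 45--70.

\bibitem{Hir} I. I. Hirschman. The spectra of certain Toeplitz matrices. \emph{Illinois Journal of Mathematics} \textbf{11} (1967), 145--159.

\bibitem{Rul} H. Rullg{\aa}rd. \emph{Polynomial amoebas and convexity.} Research Reports in Mathematics 8, Stockholm University, 2001.

\bibitem{SS} P. Schmidt and F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. \emph{Mathematica Scandinavica} \textbf{8} (1960), 15--38.

\bibitem{TdW} T. Theobald and T. de Wolff. Amoebas of genus at most one. arXiv:1108.2456.

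\bibitem{Ull} J. L. Ullman. A problem of Schmidt and Spitzer. \emph{Bulletin of the American Mathematical Society} \textbf{73} (1967), 883--885.

\bibitem{WSW} H.-Y. Wang, F. Song, and Z. Wang. Amoeba formulation of non-Bloch band theory in arbitrary dimensions. \emph{Physical Review X} \textbf{14} (2024), 021011.

\end{thebibliography}
\end{document}
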